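\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,tikz,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\SR}{\textsc{Stable Roommates}}
\newcommand{\SM}{\textsc{Stable Marriage}}
\newcommand{\Dc}{\mathsf{D}}
\newcommand{\Rc}{\mathsf{R}}
\newcommand{\RS}{\mathsf{RS}}
\newcommand{\OR}{\mathrm{OR}}
\newcommand{\mn}{\mathsf{m}}
\newcommand{\sd}{\mathsf{s}}

\title{Stable Roommates without Narcissism: Superlinear Query Lower Bounds
for Single-Peaked and Single-Crossing Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \SR{}, $n$ agents rank one another and have to be paired so that no two of
them want to leave their partners for each other. We ask how much of a
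complete, strict, and structured preference profile an algorithm has to read.
If the profile is narcissistic and either single-peaked or single-crossing,
then $O(n)$ time suffices, given only the preference lists. This answers a
question of Bredereck, Chen, Finnendahl, and Niedermeier.

Our main result is that this is impossible without narcissism. For some (very
small) constant $\delta>0$, deciding whether a single-peaked profile has a
stable matching takes $\Omega(n^{1+\delta})$ position, rank, and comparison
queries, even for bounded-error randomized algorithms that know the axis.
Deterministic algorithms need $\Omega(n^{1.01})$ queries. The same bounds hold
for finding a stable marriage. Since a given matching can be verified in
$O(n\log n)$ time, finding is unconditionally and polynomially harder than
verifying on this domain. For single-crossing profiles, we show that both tasks
need $\Omega(n^{4/3})$ such queries.
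\end{abstract}

\section{Introduction}\label{sec:intro}

An instance of \SR{}~\cite{GS62} consists of an even number $n$ of agents, each
of whom ranks the others. A matching is \emph{stable} if no two agents prefer
each other to their partners. For strict preferences, Irving's
algorithm~\cite{Irv85} finds a stable matching, or reports that there is none,
in $O(n^2)$ time. In general this cannot be improved, for a simple reason: a
blocking pair may hide anywhere in the $n^2$ entries of the profile, so even
checking a proposed matching takes quadratic time~\cite{NH90}.

That reason disappears if the preferences are \emph{single-peaked}, that is, if
the agents lie on an axis and everybody likes partners less the further they
are, on either side, from an ideal position. The agents whom somebody prefers
to its partner then form an interval. Hence $O(n)$ numbers certify stability,
and a proposed matching can be checked in $O(n\log n)$ time~\cite{KMPS19}. One
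may hope that a stable matching can be found about as quickly.

Bartholdi and Trick~\cite{BT86} considered the case that the preferences are
also \emph{narcissistic}, meaning that every agent is its own ideal. They
proved that there is a unique stable matching and stated that it can be found
in $O(n)$ time. Bredereck, Chen, Finnendahl, and Niedermeier~\cite{BCFN20}
observed that the algorithm may take quadratic time on ordinary preference
lists. They gave an $O(n^2)$-time algorithm that also covers ties and
narcissistic \emph{single-crossing} preferences, and they asked whether
quadratic time can be avoided in the strict single-peaked case.

We show that it can, and that narcissism is essential for this. Without
narcissism, no algorithm for single-peaked preferences runs in
$n\cdot\mathrm{polylog}(n)$ time, although short certificates are available.

\paragraph{Related work.}
Ng and Hirschberg~\cite{NH90} proved quadratic query lower bounds for finding
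and for verifying a stable marriage under unrestricted preferences.
Gonczarowski et al.~\cite{GNOR19} extended these bounds to randomized
communication, and Rosenbaum~\cite{Ros25} to deciding whether a roommates
instance is solvable. The closest work to ours is by K\"unnemann, Moeller,
Paturi, and Schneider~\cite{KMPS19}. They gave the verification algorithm
mentioned above, left the complexity of finding a stable matching under
single-peaked preferences open, and asked whether finding and verifying are
equally hard in restricted preference models. Their lower bounds are
conditional, concern high-dimensional preferences, and apply to both tasks. We
know of no earlier superlinear lower bound for single-peaked preferences with a
known axis.

Several of our tools are borrowed. Encoding networks by stable matchings goes
back to Mayr and Subramanian~\cite{MS92} and Feder~\cite{Fed95}, and our
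switches are processors of an abelian network in the sense of Bond and
Levine~\cite{BL16}. We amplify a constant-size separation by function
composition, a standard method in query complexity, using the sabotage
complexity of Ben-David and Kothari~\cite{BK18}. Storing the output at an
address that is hard to compute is an idea from their work and from cheat
sheets~\cite{ABK16}.

\paragraph{Paper structure and our contributions.}
Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:nar} gives the
$O(n)$-time algorithm for narcissistic preferences.
Section~\ref{sec:sp} contains our main result, the lower bound for
single-peaked preferences. Its proof shows that single-peaked markets can
simulate plane networks with feedback. We then build a network of this kind
whose equilibrium depends on few bits, while locating these bits requires
reading polynomially more. Section~\ref{sec:sc} treats single-crossing
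preferences, where even verification is superlinear. Table~\ref{tab:results}
summarizes the results. We do not close the gap to the $O(n^2)$ upper bound;
Section~\ref{sec:conclusion} lists this and other open questions.

\begin{table}[t]
\centering
\caption{Query complexity for complete strict preferences of $n$ agents. All
entries are $O(n^2)$~\cite{Irv85}. New results are marked with their theorem.
The new lower bounds hold even if the underlying order of the agents is given,
and they hold for randomized algorithms unless marked ``det.''.}
\label{tab:results}
\smallskip
\begin{tabular}{lll}
\toprule
preferences & verifying & finding\\
\midrule
unrestricted & $\Omega(n^2)$~\cite{NH90} & $\Omega(n^2)$~\cite{NH90}\\
single-crossing & $\Omega(n^{4/3})$ [T.~\ref{thm:sc}]
 & $\Omega(n^{4/3})$ [T.~\ref{thm:sc}]\\
single-peaked, axis given & $O(n\log n)$~\cite{KMPS19}
 & $\Omega(n^{1+\delta})$, det.\ $\Omega(n^{1.01})$ [T.~\ref{thm:main}]\\
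either one, and narcissistic & $O(n)$ [T.~\ref{thm:nar}]
 & $O(n)$ [T.~\ref{thm:nar}]\\
\bottomrule
\end{tabular}
\end{table}

\section{Fundamental concepts and basic observations}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$.

\subsection{Preferences and stable matchings}

A \emph{profile} gives every agent $x$ a linear order $\succ_x$, its
\emph{list}, on all agents. Ties occur only in Theorem~\ref{thm:nar}(2). The
position of $x$ in its own list has no effect on stability. Two agents
\emph{block} a matching if each is unmatched or strictly prefers the other to
its partner. A matching is \emph{stable} if no pair blocks it. In \SM{}, the
agents are men and women, and each ranks the opposite side only. The two sides
may differ in size.

\begin{proposition}[\cite{GS85}]\label{prop:rural}
All stable matchings of a \SM{} instance with strict preferences leave the same
agents unmatched.
\end{proposition}

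\subsection{Properties of preference profiles}

\begin{definition}
A list is \emph{single-peaked} on an order of the agents, the \emph{axis}, if
for every $t$ its first $t$ entries form an interval of the axis. A profile is
\emph{single-peaked} if all lists are single-peaked on a common axis (in \SM{},
there is one axis per side). It is \emph{single-crossing} if the agents can be
ordered so that, along this order, the preference between any two fixed agents
changes at most once. It is \emph{narcissistic} if every agent ranks itself
first.
\end{definition}

A single-peaked order of an interval of the axis can be \emph{extended} to a
single-peaked list: append the agents to the right of the interval, then those
to its left, each time moving outwards.

\subsection{Queries and Boolean functions}

An algorithm may ask which agent occupies a given \emph{position} in a list,
which \emph{rank} a given agent has in a list, and how a list \emph{compares}
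two given agents. Lower bounds on the number of these queries are also lower
bounds on the running time if the input is stored as arrays and a rank matrix,
as in~\cite{BCFN20}. Randomized algorithms may err with probability $1/3$.

For a partial Boolean function $f$, let $\Dc(f)$ and $\Rc(f)$ be its
deterministic and randomized query complexities. The composition $f\circ g$
feeds each variable of $f$ with a copy of $g$ on its own variables. It is
defined whenever all copies of $g$ and the outer $f$ are defined. A
\emph{sabotaged input} of $f$ is a string over $\{0,1,*\}$ that can be
completed both to a $0$-input and to a $1$-input. The \emph{sabotage
complexity} $\RS(f)$ is the least worst-case expected number of queries with
which a randomized algorithm always finds a $*$ in a sabotaged input. For the
disjunction of $L$ variables, $\Dc(\OR_L)=L$ and $\RS(\OR_L)\ge L/2$.

\begin{proposition}\label{prop:compose}
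For all partial Boolean functions $f$ and $g$, we have
$\Dc(f\circ g)\ge\Dc(f)\Dc(g)$, $\RS(f\circ g)\ge\RS(f)\RS(g)$, and
$\Rc(f)=\Omega(\RS(f))$.
\end{proposition}

The first inequality is standard (see~\cite{Mon14}): an adversary keeps each
copy of $g$ undecided until its $\Dc(g)$-th query and then gives it the value
chosen by an adversary for $f$. The other two statements are due to Ben-David
and Kothari~\cite{BK18}.

\section{Narcissistic preferences}\label{sec:nar}

The slow step found by Bredereck et al.\ is the search through a list for the
next agent who is still available. A single lookup can replace it.

\begin{lemma}\label{lem:lookup}
Let a strict narcissistic profile be single-peaked on the axis $1,\dots,n$, and
let $l<x<r$. The entry at position $r-l$ of the list of $x$ determines whether
$l\succ_x r$.
\end{lemma}

\begin{proof}
Let $t=r-l\ge2$ and let $e$ be this entry. The first $t$ entries form the
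interval $[e,e+t-1]$ if $e<x$, and $[e-t+1,e]$ if $e>x$. This interval contains
$x$. It is too long to avoid both $l$ and $r$, and too short to contain both.
The one that it contains is preferred.
\end{proof}

With ties, we call a narcissistic profile single-peaked if every agent's
preference weakly decreases in both directions along the axis, starting from
itself. This agrees with the definition in~\cite{BCFN20}.

\begin{theorem}\label{thm:nar}
For a complete narcissistic profile, a stable matching can be found in $O(n)$
time in each of the following cases.
\begin{enumerate}
\item[(1)] The profile is strict, is single-peaked or single-crossing, and is
given only by its lists, stored as arrays.
\item[(2)] The profile is single-peaked, possibly with ties, and the axis and
constant-time comparisons are available.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider (2). As in~\cite{BT86,BCFN20}, we repeatedly match and delete two
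agents who are favourites of each other among the remaining agents. The result
is stable: of any two agents, the one deleted first has a partner at least as
good as the other.

Every agent has a favourite among its at most two remaining neighbours on the
axis. Scan the axis with a stack. If the stack holds fewer than two agents,
push the next agent. Otherwise, let $x$ be the top agent, $l$ the one below it,
and $r$ the next unscanned agent. If $r$ exists and $r\succ_x l$, push $r$.
Otherwise, match $l$ with $x$ and pop both. For every agent on the stack except
the top one, the agent above it is a favourite. So $l$ and $x$ are mutual
favourites when they are matched. There are $O(n)$ steps.

For (1), recall that narcissistic single-crossing profiles are
single-peaked~\cite{BCFN20}. The last entry of any list is an end of the axis,
and the list of that agent is the axis itself (this observation is known;
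see~\cite[Lemma~3]{TT26}). So we obtain the axis in $O(n)$ time, and
Lemma~\ref{lem:lookup} supplies the comparisons needed for (2).
\end{proof}

In case (1) the stable matching is unique~\cite{BT86}, so the algorithm can
also be used for verification.

\section{Single-peaked preferences}\label{sec:sp}

We now drop narcissism. We first translate plane networks into single-peaked
instances. Then we construct a network that evaluates a certain function $F$
by looking at only $K$ of its bits, and we show that an algorithm has to look
at $2K$ of them. Composing $F$ with itself gives the main result.

\subsection{From plane networks to preferences}

\begin{definition}
A \emph{network} is a directed multigraph, possibly with cycles, that is drawn
in the plane without crossings. It has one \emph{entry} edge and two
\emph{exit} edges, \emph{plus} and \emph{minus}, whose loose ends lie in the
outer face. A \emph{flow} assigns nonnegative integers to the edges subject to
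the following rules, one for each kind of vertex.
\begin{itemize}
\item A \emph{merge} has two incoming edges and one outgoing edge, which
carries the sum.
\item A \emph{switch} has one incoming edge, two outgoing edges, and a fixed
infinite word whose letters are the outgoing edges. If the inflow is $t$, then
each outgoing edge carries the number of its occurrences among the first $t$
letters.
\item A \emph{probe} has one incoming edge, two outgoing edges (plus and
minus), and a bit $z(a)$ for every \emph{address} $a\ge1$. Its inflow must be
$2a$ for some address $a$, and its outflows are $a+z(a)$ and $a-z(a)$.
\end{itemize}
\end{definition}

A switch whose word alternates is an \emph{alternator}; it halves an even
inflow. Any probe can be replaced by a network, or by its mirror image, without
creating crossings. We will only ever exhibit one flow of a network. Its
uniqueness is not needed, because of Proposition~\ref{prop:rural}.

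\begin{lemma}\label{lem:simulation}
Let a network have $\nu$ vertices, $\kappa$ of which are probes, and let
$\Gamma\ge2$ and $L\ge1$. Let each probe bit $z(a)$ with $a<\Gamma$ be the
disjunction of $L$ variables of its own. For each assignment to the variables
there is a \SM{} instance with complete strict lists, on a fixed set of
$O(\nu\Gamma+\kappa L)$ agents that includes two women $w^+$ and $w^-$, such
that the following holds.
\begin{enumerate}
\item[(1)] The lists are single-peaked on fixed axes, and $w^+$ is an end of
the women's axis.
\item[(2)] Each variable decides the order of two adjacent entries of one list.
These pairs of entries are disjoint, and everything else is fixed.
\item[(3)] Suppose that there is a flow with all values at most $\Gamma$, entry
value $2$, and plus and minus exit values $1+z$ and $1-z$, where
$z\in\{0,1\}$. Then some stable matching leaves exactly one agent unmatched,
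namely $w^+$ if $z=0$ and $w^-$ if $z=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
A plane graph of maximum degree three has a drawing with $O(\nu)$ horizontal
and vertical segments~\cite{TT89}. By rerouting edges near the vertices and
along the outer face, which adds $O(\nu)$ segments, we may assume the
following.
\begin{itemize}
\item The incoming edge of a switch arrives vertically, and its outgoing edges
leave to the left and to the right.
\item The outgoing edge of a merge starts horizontally. The incoming edges meet
this segment near its start, one from above and one from below.
\item Up to reflection, a probe is drawn as an alternator whose outgoing edges
end with an upward and a downward segment. These meet the left ends of two
horizontal segments, $S^+$ above and $S^-$ below, with which the plus and minus
edges start. Further to the right, $S^+$ and $S^-$ are joined by a vertical
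\emph{bar}.
\item The entry starts vertically. The last segment of the plus exit is
horizontal and lies above the rest of the drawing. That of the minus exit is
horizontal and lies below it.
\item No two segments are collinear, except for the two that leave a switch.
\end{itemize}
A \emph{junction} is a place where one segment leads into the next, at a bend
or at a vertex.

\paragraph{The agents.}
Replace every segment by a \emph{bundle} of $\Gamma$ parallel copies in a thin
strip. Vertical copies are men and horizontal copies are women. There are some
exceptions to the size: the first bundle of the entry has two men, the last
bundles of the plus and minus exits have two women and one woman, every $S^-$
has $\Gamma+L$ women, and every bar has $L$ men. Prolong the copies slightly so
that, at each junction, every incoming agent crosses every outgoing agent, and
so that the men of a bar cross all women of $S^+$ and $S^-$. There are no other
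crossings.

The $2\Gamma$ women leaving a switch share one strip. Interleave them so that
the first $\Gamma$ women met by the incoming men belong to the edges given by
the first $\Gamma$ letters of the word. Order the men by abscissa and the women
by ordinate; these are the axes. Let $w^+$ be the highest woman and $w^-$ the
lowest.

\paragraph{The lists.}
An agent outside the bars first ranks those agents of the other side whose
\emph{supporting lines} meet its segment. It ranks them in the order in which
it meets these lines when travelling along its edge. They form an interval of
the axis, and we extend this order to a single-peaked list.

Now consider a bar. Let $u_1,u_2,\dots$ be the women of $S^+$ and
$v_1,v_2,\dots$ those of $S^-$, each numbered away from the gap between the two
bundles. The $i$-th man of the bar from the left first ranks the women whose
lines run through the gap, in axis order. He continues with
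\[
v_1,\dots,v_{i-1},\quad \{u_1,v_i\},\quad \{u_2,v_{i+1}\},\quad\dots,\quad
\{u_\Gamma,v_{\Gamma-1+i}\},
\]
then with the rest of $S^-$, and then with an extension. Within the pair
$\{u_{a+1},v_{a+i}\}$, he prefers $u_{a+1}$ if and only if $a\ge1$ and the
$i$-th variable of $z(a)$ is $1$. Both orders keep the list single-peaked. This
proves (1) and (2).

\paragraph{The matching.}
Fix a flow as in (3). For a bundle on an edge of value $f$, let $g=f$ if it
consists of men, and $g=\Gamma-f$ if it consists of women. At the junction
where the bundle ends, \emph{reserve} for it the first $g$ outgoing agents that
it meets. At a merge, the two reserved sets lie on opposite sides of the strip,
and they are disjoint because the outflow is at most $\Gamma$.

At a probe with inflow $2a$, the women $u_1,\dots,u_a$ and $v_1,\dots,v_a$ are
now reserved. Let the men of the bar, from left to right, each \emph{take} his
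favourite available woman of $S^+\cup S^-$. As long as nobody has taken a woman
of $S^+$, the $i$-th man chooses between $u_{a+1}$ and $v_{a+i}$. Once
$u_{a+1}$ is taken, every later man $i$ takes $v_{a+i-1}$, whom he prefers to
$u_{a+2}$. So the bar takes $z(a)$ women from $S^+$ and $L-z(a)$ from $S^-$.

Call an agent outside the bars \emph{active} if it is neither reserved nor
taken. Every bundle that ends in a junction has exactly $g$ active agents. This
is immediate at the entry and after a bend. After a merge, a switch, or a
probe, it is the flow rule for that vertex. At each junction, let the reserved
agents choose one after another, in the order in which the incoming bundle
meets them, their favourite remaining active agent of that bundle. This defines
a matching. In the last bundles of the exits, $1+z$ of two women and $1-z$ of
one woman are reserved. Thus the only unmatched agent is as claimed in (3).

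\paragraph{Stability.}
Every matched agent crosses its partner. So everybody whom it prefers to its
partner has a supporting line that meets its segment. The line of the unmatched
woman meets only men whom she crosses. Hence the two agents of a blocking pair
would cross.

Suppose that they cross at a junction. If the incoming agent is not active,
then it is matched earlier on its segment and prefers its partner. If it is
active, then any outgoing agent whom it prefers to its partner chose earlier,
and chose somebody it likes better. Finally, if a man of a bar prefers a woman
of $S^+\cup S^-$ to his partner, then she is matched to the left of him and
prefers her partner. So no pair blocks.
\end{proof}

\subsection{A function evaluated by a small network}

Fix positive integers $m$, $U$, $W$, and $W'\ge2$. Put
\[
h=4U,\qquad P=2U+1,\qquad K=mW+W',
\]
and assume that $W\ge4h$ and that $4$ divides $W$.

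A \emph{table} is a map $y\colon[m]\times\{-U,\dots,U\}\to\{0,1\}$. We call the
first argument a \emph{column} and the second an \emph{offset}. A number
$s\in\{0,\dots,U\}$ \emph{solves} $y$ if the walk
\[
b_0=-s,\qquad b_j=b_{j-1}+y(j,b_{j-1})\quad(j\in[m])
\]
stays within the table and ends at $b_m=s$. Each map $b\mapsto b+y(j,b)$ is
nondecreasing, so a walk that starts lower cannot end higher. Hence a table has
at most one solution.

\begin{definition}
The partial function $F$ has a block $\xi(j,b)\in\{0,1\}^W$ for each cell
$(j,b)$, and a \emph{readout} block $\zeta(b)\in\{0,1\}^{W'}$ for each offset
$b$. It is defined if there is a table $y$ with a solution $s$ such that every
$\xi(j,b)$ has exactly $W/2+h\,y(j,b)$ ones, and if every $\zeta(b)$ has at
most one $1$. Its value is the number of ones in $\zeta(s)$.
\end{definition}

So $F$ has $K$ variables for each of its $P$ offsets. The walk and its readout
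involve only $K$ variables in total.

\begin{lemma}\label{lem:gadget}
There is a network $H$ with $K$ probes such that the following holds for all
$k\ge1$. Suppose that the bits of the probes at the addresses $Pk+b$, where
$|b|\le U$, form an input of $F$ with value $z$. Then $H$ has a flow with entry
value $2k$ and exit values $k+z$ and $k-z$, in which every probe is used at one
of these addresses and all values are $O(k)$.
\end{lemma}

\begin{proof}
Call the outgoing edges of a switch \emph{main} ($\mn$) and \emph{side}
($\sd$). The \emph{tap} $T^+(p,q)$ has the word $(\mn^p\sd^q)^\infty$, and the
tap $T^-(p,q)$ has the word $(\sd^q\mn^p)^\infty$. For $a\ge1$ and
$0\le e\le p$,
\begin{equation}\label{eq:tap}
T^\pm(p,q)\ \text{ splits }\ (p+q)a\pm e\ \text{ into main value }\ pa\pm e\
\text{ and side value }\ qa.
\end{equation}
We describe the network and the flow together. No word depends on $k$ or on the
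bits.

\paragraph{Ladders.}
Place $w$ probes in a row between two lanes that run to the right. Before the
$i$-th probe, the upper lane passes a tap $T^+(3w-i-1,2)$, whose side edge
enters the probe. The plus edge of the probe merges back into the upper lane.
The minus edges merge to form the lower lane. Let $3wa$ enter the upper lane,
and let $\sigma_i$ be the sum of the bits of the first $i$ probes at address
$a$. By \eqref{eq:tap} and induction, the lanes carry $(3w-i)a+\sigma_i$ and
$ia-\sigma_i$ after the $i$-th probe. So this \emph{ladder} turns the entry
value $3wa$ into the exit values $2wa+\sigma_w$ and $wa-\sigma_w$.

\paragraph{Normalization.}
Suppose that a network turns $(\alpha+\beta)a$ into $\alpha a+z$ and
$\beta a-z$, where $\alpha,\beta\ge2$ and $z\in\{0,1\}$. Put $T^+(1,\alpha-1)$
on its plus exit and $T^-(1,\beta-1)$ on its minus exit. Lead the two side
edges back along the two sides of the network, and merge them into the entry.
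The new network turns $2a$ into $a+z$ and $a-z$.

Let the \emph{reader} be a normalized ladder on $W'$ probes, whose bits at
address $Pk+b$ form $\zeta(b)$. Let $b_0,\dots,b_m$ be the walk of the solution
$s$, and put $a_j=Pk+b_j$. Thus $a_0=Pk-s$ and $a_m=Pk+s$, and the reader turns
$2a_m$ into $a_m+z$ and $a_m-z$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,font=\footnotesize,scale=0.9,
 mg/.style={circle,fill,inner sep=1.3pt},
 sw/.style={circle,draw,inner sep=2pt},bx/.style={draw,inner sep=3pt}]
\node[mg](a) at (1,.8){}; \node[bx](l) at (2.3,.8){ladder};
\node[sw](c) at (3.6,.8){}; \node[sw](d) at (1,-.8){};
\node[mg](e) at (2.3,-.8){}; \node[mg](f) at (3.6,-.8){};
\draw[->] (-.2,.8)--node[above]{$ha_{j-1}$}(a);
\draw[->] (c)--node[above]{$ha_j$}(4.8,.8);
\draw[->] (4.8,-.8)--node[below=2pt]{$ha_j+2a_0$}(f);
\draw[->] (d)--node[below=2pt]{$ha_{j-1}+2a_0$}(-.2,-.8);
\foreach \u/\v in {a/l,l/c,c/f,f/e,e/d,d/a,l/e} \draw[->] (\u)--(\v);
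\begin{scope}[xshift=7cm]
\node[sw](in) at (.5,0){}; \node[sw](x) at (1.4,0){};
\node[sw](lt) at (2.3,0){};
\draw (3,-.7) rectangle (5.6,.7); \node at (4.3,0){$m$ stages};
\node[mg](t) at (6.2,.45){}; \node[mg](b) at (6.2,-.45){};
\node[sw](rt) at (6.9,0){}; \node[bx](r) at (8.2,0){reader};
\node[mg](u1) at (1.4,1.3){}; \node[sw](u2) at (6.2,1.3){};
\node[mg](u3) at (8.2,1.3){};
\node[mg](v1) at (1.4,-1.3){}; \node[sw](v2) at (6.2,-1.3){};
\node[mg](v3) at (8.2,-1.3){};
\draw[->] (-.6,0)--node[above]{$4Pk$}(in);
\draw[->] (in)|-(u1); \draw[->] (in)|-(v1);
\draw[->] (3,-.45)-|(lt); \draw[->] (lt)|-(3,.45);
\draw[->] (5.6,.45)--(t); \draw[->] (t)-|(rt);
\draw[->] (rt)|-(b); \draw[->] (b)--(5.6,-.45);
\foreach \u/\v in {lt/x,x/u1,x/v1,u1/u2,v1/v2,u2/t,v2/b,u2/u3,v2/v3,
 rt/r,r/u3,r/v3} \draw[->] (\u)--(\v);
\draw[->] (u3)--node[above]{$2Pk+z$}(9.5,1.3);
\draw[->] (v3)--node[below]{$2Pk-z$}(9.5,-1.3);
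\end{scope}
\end{tikzpicture}
\caption{Left: stage $j$. Right: the network $H$ before normalization. Filled
circles are merges and empty circles are switches.}\label{fig:gadget}
\end{figure}

\paragraph{Stages.}
We put $m$ stages in a row (Figure~\ref{fig:gadget}, left), joined by a top
lane running right and a bottom lane running left. At the boundary after stage
$j$, for $0\le j\le m$, the top lane carries $ha_j$ and the bottom lane carries
$ha_j+2a_0$. Stage $j$ contains a ladder on $W$ probes, whose bits at address
$Pk+b$ form $\xi(j,b)$. Write $a=a_{j-1}$ and $y=y(j,b_{j-1})$, so that
$a_j=a+y$.

The top lane brings $ha$ and merges with a rung that carries $(3W-h)a$. The sum
$3Wa$ enters the ladder, whose exits carry $2Wa+W/2+hy$ and $Wa-W/2-hy$. The
plus exit enters a switch with the word
$\sd^{W/2}(\mn^h\sd^{2W-h})^\infty$. Its main edge continues the top lane with
$ha+hy=ha_j$, and its side edge carries $(2W-h)a+W/2$.

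This side edge and the minus exit of the ladder merge into the bottom lane,
which then carries
\[
ha_j+2a_0+(2W-h)a+Wa-hy=3Wa+2a_0=(3W+2)a-2(a-a_0).
\]
Since $0\le2(a-a_0)\le4U=h$, a tap $T^-(h+2,3W-h)$ splits this into the main
value $ha+2a_0$, which continues the bottom lane, and the side value $(3W-h)a$,
which is the rung required above.

\paragraph{Closing the loop.}
See Figure~\ref{fig:gadget}, right. At the left end, the bottom lane carries
$(h+2)a_0$. A tap $T^+(h,2)$ sends $ha_0$ into the top lane and $2a_0$ to an
alternator. The two outgoing edges of the alternator run around the stages, one
above and one below, each carrying $a_0$.

The entry carries $4Pk$ into another alternator, which adds $2Pk$ to each of
these two edges from the outside. Each now carries $3Pk-s$. On each, a tap
$T^-(P,2P)$ lets $Pk-s=a_0$ pass and sends $2Pk$ inwards.

At the right end, the upper of these two supplies merges into the top lane,
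giving $ha_m+2Pk=(h+2)a_m-2s$. A tap $T^-(h,2)$ sends $2a_m$ into the reader.
Its main value $ha_m-2s$ merges with the lower supply to $ha_m+2a_0$, which is
the value required on the bottom lane.

Finally, the exits of the reader merge with the two outer edges. This gives the
exit values $a_0+a_m\pm z=2Pk\pm z$. Normalizing with $\alpha=\beta=2P$ yields
$H$. The figure shows that no edges cross.
\end{proof}

\subsection{The function is hard to evaluate}

We first treat deterministic algorithms, for which we obtain explicit
parameters.

\begin{lemma}\label{lem:det}
If $U=12^{11}$, $m=10U$, $W=40U$, and $W'=2$, then $\Dc(F)\ge4K$.
\end{lemma}

\begin{proof}
We claim that $48U$ queries to a solvable table do not suffice to determine the
parity of its solution. The adversary keeps a set $C$ of $2t$ columns and a
radius $\ell$ with $t+\ell\le U$. The \emph{centre} of column $j$ is
$c(j)=|C\cap[j-1]|-t$. In each column $j\in C$, the cells with
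$|b-c(j)|\le\ell$ have been set to $1$. The \emph{window} consists of the cells
with $j\notin C$ and $|b-c(j)|\le\ell$. Queries to cells that have not been set
to $1$ are answered by $0$. Initially $C=\emptyset$ and $\ell=U$.

A phase lasts $4U$ queries and starts with at most $4U$ queried cells in the
window. Call a column outside $C$ \emph{clean} if none of its window cells has
been queried. Throughout the phase, there are at least $m-2t-8U\ge2\ell$ clean
columns. For $\ell'\ge0$ and $0\le\tau\le\ell-\ell'$, the adversary can
therefore \emph{move}: it sets the window cells of the first $2\tau$ clean
columns to $1$, adds these columns to $C$, and reduces the radius to $\ell'$.
If $\rho$ clean columns precede $j$, then $c(j)$ changes by
$\min(\tau,\rho-\tau)\in[-\tau,\tau]$. So the new window lies in the old one,
and the invariants are kept.

At the end of a phase with $\ell\ge12$, let $\ell'=\ell/12$. The map
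$\tau\mapsto\min(\tau,\rho-\tau)$ takes each value at most twice. Hence a
queried cell stays in the window for at most $2(2\ell'+1)$ of the $11\ell'+1$
choices of $\tau$, which is at most half of them. Some move thus leaves at most
$4U$ queried cells in the window. The adversary makes it and starts a new
phase.

After twelve phases we have $\ell=1$. Move with $\ell'=0$ and
$\tau\in\{0,1\}$, and set all remaining cells to $0$. The walk along the new
centres shows that $t+\tau$ is the solution. Both parities are possible, which
proves the claim.

Now fix each $\zeta(b)$ to have $b\bmod2$ ones. Then $F$ is the parity of the
solution, composed with the function that distinguishes $W/2$ ones from $W/2+h$
ones. The latter needs more than $W-h=36U$ queries. By
Proposition~\ref{prop:compose}, $\Dc(F)\ge48U\cdot36U\ge4(400U^2+2)=4K$.
\end{proof}

Against randomized algorithms, we plant nested windows at random. Each window
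is far narrower than the uncertainty about its location that remains after a
quarter of the columns have been inspected.

\begin{lemma}\label{lem:table}
There are $m$, $U$, and a distribution on solvable tables such that every
algorithm with at most $32m$ queries outputs the solution with probability less
than $1/32$.
\end{lemma}

\begin{proof}
Let $r=128$ and let $x$ be a large integer. The constants hidden by $O(\cdot)$
do not depend on $x$. Put $\mu_r=x$, $\mu_i=\mu_{i+1}^5$ for $i<r$,
$m=16\mu_1$, and $U=3\mu_1$. Give the columns independent labels: $\lambda_j=i$
with probability $\mu_i/m$ for $i\in[r]$, and $\lambda_j=\infty$ otherwise. For
$i\in[r+1]$, let
\[
c_i(j)=|\{j'<j:\lambda_{j'}<i\}|-\tfrac12|\{j':\lambda_{j'}<i\}|.
\]
Set $y(j,b)=1$ if and only if $\lambda_j=i\le r$ and $|b-c_i(j)|\le3\mu_i$. Let
$N$ be the number of finite labels.

Let $E$ be the event that, for each $i\in[r]$, at most $3\mu_i$ columns have a
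label in $\{i,\dots,r\}$. This count has mean and variance at most $2\mu_i$, so
$\Pr[E]=1-O(1/x)$ by Chebyshev's inequality. On $E$,
\begin{equation}\label{eq:centres}
|c_{i'}(j)-c_i(j)|\le\tfrac32\mu_i\qquad\text{for }i\le i'\le r+1,\ i\le r.
\end{equation}
If moreover $N$ is even, then the walk with $b_{j-1}=c_{r+1}(j)$ moves exactly
in the columns with a finite label. So $N/2$ solves $y$. The number $N$ is
binomial with parameter at most $1/8$, and hence even with probability at least
$1/2$. Our distribution is obtained by conditioning on $E$ and on $N$ being
even, which together have probability at least $1/3$. It suffices to show that,
without conditioning, a deterministic algorithm outputs $N/2$ with probability
$O(x^{-1/2})$.

Split the queries into $r$ phases of $m/4$ queries, and consider the following
\emph{ideal run}. At the start of phase $i$, all labels smaller than $i$ are
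revealed. A query $(j,b)$ in this phase also reveals whether $\lambda_j=i$. It
is answered by $y(j,b)$ if $\lambda_j\le i$, and by $0$ otherwise. The answers
are determined by what has been revealed, and the labels stay independent given
this information. By \eqref{eq:centres}, on $E$ the ideal run can deviate from
the real one only at a query $(j,b)$ in a phase $i<r$ with
\begin{equation}\label{eq:bad}
i<\lambda_j\le r\qquad\text{and}\qquad|b-c_{i+1}(j)|\le5\mu_{i+1}.
\end{equation}

Fix a query $(j,b)$ of phase $i$, and condition on the ideal run before it. We
may assume that at most $m/4$ labels are smaller than $i$, since otherwise $E$
fails. Call a column \emph{fresh} if its label is not smaller than $i$ and it
has not been queried in this phase. At least $m/2$ columns other than $j$ are
fresh, so at least $m/4$ fresh columns lie on the same side of $j$.

The first condition in \eqref{eq:bad} has probability $O(\mu_{i+1}/m)$.
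Condition further on all labels except those of the fresh columns on that side.
Then $c_{i+1}(j)$ is a constant plus or minus $B/2$, where $B$ is binomial with
at least $m/4$ trials and a parameter between $\mu_i/m$ and $1/2$. Every value
of $B$ has probability $O(\mu_i^{-1/2})$. So \eqref{eq:bad} has probability
\[
O\bigl(\mu_{i+1}^2\,\mu_i^{-1/2}/m\bigr)=O\bigl(x^{-1/2}/m\bigr).
\]
Summing over all queries, the two runs differ with probability $O(x^{-1/2})$.

At the end of the ideal run, unless $E$ fails, at least $m/2$ columns are fresh
in phase $r$. Given the run, $N$ is a constant plus a binomial variable of
variance $\Omega(x)$. Hence the output equals $N/2$ with probability
$O(x^{-1/2})$.
\end{proof}

\begin{lemma}\label{lem:rand}
There are parameters for which $\RS(F)\ge2K$.
\end{lemma}

\begin{proof}
Take $m$ and $U$ from Lemma~\ref{lem:table}, let $W$ be large, and put $W'=mW$,
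so that $K=2mW$. Draw $y$ from the distribution of that lemma, and draw each
$\xi(j,b)$ uniformly with the prescribed number of ones. Let all readout bits
be $0$, except for one $*$ at a uniformly random index $\iota$ of $\zeta(s)$.
This is a sabotaged input.

Suppose that $\RS(F)<2K$. By Markov's inequality and averaging, some
deterministic algorithm finds the $*$ within $T=8mW$ queries with probability
at least $1/2$. Run it, but answer every readout query by $0$. This run is
independent of $\iota$, and it agrees with the real run until the $*$ is
queried. So in expectation it makes at least $W'/2$ queries to $\zeta(s)$. If
we output the offset of a uniformly random one of its $T$ queries, then we
output $s$ with probability at least $W'/(2T)=1/16$.

We simulate this procedure with few queries to $y$. By symmetry, the answers to
distinct queries in a block $\xi(j,b)$ are successive draws without replacement
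from an urn with $W$ balls. Produce the first $W/4$ draws as if $y(j,b)=0$. If
a further draw is needed, query $y(j,b)$ and continue with the correct
conditional distribution, which exists since $W/4\le W/2-h$. This takes at most
$4T/W=32m$ queries to $y$.

It remains to bound the error of the simulation. Let $c=W/2$ and $q=W/4$. A
sequence of $q$ draws with $i$ ones is more likely for $c+h$ ones than for $c$
ones by the factor
\[
\prod_{t=1}^{h}\frac{c+t}{c-i+t}\cdot\frac{c-(q-i)-t+1}{c-t+1}.
\]
Let $W\to\infty$ with $h$ fixed. For the urn with $c$ ones, $i/q\to1/2$ in
probability, so the factor tends to $1$ in probability. Thus the total
variation distance between the two sequences of $q$ draws tends to $0$. There
are only $mP$ blocks $\xi(j,b)$. So for large $W$, the simulation outputs $s$
with probability at least $1/32$, contradicting Lemma~\ref{lem:table}.
\end{proof}

\subsection{The lower bound}

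\begin{theorem}\label{thm:main}
There is a constant $\delta>0$ such that the following tasks need
$\Omega(n^{1+\delta})$ queries by randomized algorithms, and $\Omega(n^{1.01})$
queries by deterministic algorithms, on complete, strict, single-peaked
instances with at most $n$ agents:
\begin{enumerate}
\item[(1)] finding a stable matching in \SM{};
\item[(2)] deciding whether a \SR{} instance has a stable matching.
\end{enumerate}
This holds even if the axes are given.
\end{theorem}

\begin{proof}
Choose the parameters by Lemma~\ref{lem:rand} in the randomized case and by
Lemma~\ref{lem:det} in the deterministic case. They are constants from now on.

\paragraph{The construction.}
Let $H_0$ be a single probe, and obtain $H_D$ from $H$ by replacing each probe
with a copy of $H_{D-1}$. Then $H_D$ has $K^D$ probes and $O(K^D)$ vertices.
Let $F^D$ be the $D$-fold composition of $F$. In Lemma~\ref{lem:gadget},
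different values of $k$ use disjoint sets of addresses, all at most $2Pk$. By
induction on $D$, for each $k$ the variables of $F^D$ are identified with
distinct probe bits of $H_D$, and different $k$ use disjoint sets of bits.
Whenever these bits form an input with value $z$, there is a flow with entry
value $2k$, exit values $k\pm z$, and all values $O((2P)^Dk)$.

Take $k=1$ and $L=(2P)^D$, and apply Lemma~\ref{lem:simulation} with a
sufficiently large $\Gamma=O(L)$. Set all variables that do not belong to
$G=F^D\circ\OR_L$ to $0$. We obtain instances with $O((2PK)^D)$ agents. By
Proposition~\ref{prop:rural}, for each input of $G$, \emph{every} stable
matching leaves exactly $w^+$ unmatched if $G=0$, and exactly $w^-$ if $G=1$.

\paragraph{Counting queries.}
By Lemma~\ref{lem:simulation}(2), each position, rank, or comparison query can
be answered with at most one query to the variables. So task (1) is at least as
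hard as evaluating $G$. Let $D$ be the largest depth for which at most $n-3$
agents are used, so that $n=\Theta((2PK)^D)$. In the randomized case,
Proposition~\ref{prop:compose} gives
\[
\Rc(G)=\Omega\bigl((2K)^DL\bigr)=\Omega(2^Dn)=\Omega(n^{1+\delta}),
\qquad\text{where }\delta=1/\log_2(2PK).
\]
In the deterministic case, $\Dc(G)\ge(4K)^DL=\Omega(4^Dn)$. Here
$2PK<2000\cdot12^{33}<2^{130}$, so the exponent exceeds $1+2/130>1.01$.

\paragraph{From marriage to roommates.}
Add three agents $p_1,p_2,p_3$. The axis consists of the men, then the women
ending with $w^+$, then $p_1,p_2,p_3$. Every man and every woman starts with
the old list, and the new agents start with
\[
p_1\colon\ w^+\succ p_1\succ p_2\succ p_3,\qquad
p_2\colon\ p_3\succ p_2\succ p_1,\qquad
p_3\colon\ p_1\succ p_2\succ p_3.
\]
Each of these is a single-peaked order of an interval, and we extend it to a
single-peaked list. There is one more woman than there are men, so the number
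of agents is even.

If $G=0$, add $\{w^+,p_1\}$ and $\{p_2,p_3\}$ to a stable marriage. No man and
woman block, and no married agent wants anybody else. The agents $p_1$ and $p_2$
have their best possible partners, and $p_3$ prefers $p_2$ to $w^+$. So the
matching is stable.

Now let $G=1$ and suppose that there is a stable matching. Every man is matched
with a woman, since otherwise he blocks with a woman who has no husband. These
pairs form a stable marriage, so the remaining agents are $w^-,p_1,p_2,p_3$.
One of the $p_i$ is not matched within $\{p_1,p_2,p_3\}$, and prefers both
other members of this set to $w^-$. It blocks with $p_{i-1}$ (indices modulo
$3$), who ranks it above the third member. This is a contradiction. Hence a
stable matching exists if and only if $G=0$, which proves (2).
\end{proof}

The bound (1) also holds for sides of equal size. Add one man at an end of the
axis, and let every woman rank him last. In every stable matching, he marries
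the woman who was unmatched before. Such an instance becomes a solvable
single-peaked \SR{} instance by concatenating the axes and extending the lists.
So the bounds also apply to finding a stable matching among roommates when one
is promised to exist.

\section{Single-crossing preferences}\label{sec:sc}

Single-crossing profiles behave differently: they need not have short
certificates of stability. We hide a blocking pair among the incidences of the
well-known point--line grid of Elekes~\cite{Ele02}.

\begin{theorem}\label{thm:sc}
For complete, strict, single-crossing \SR{} instances with at most $n$ agents,
randomized algorithms need $\Omega(n^{4/3})$ queries to verify that a given
matching is stable, and also to find a stable matching. This holds even if the
single-crossing order is given and a stable matching is promised to exist.
\end{theorem}

\begin{proof}
We first construct a \SM{} instance. Let $k$ be even. The \emph{real} men are
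the pairs $(a,b)\in[k]\times[2k^2]$, numbered $x_1,\dots,x_N$ by increasing $a$
and then decreasing $b$. The \emph{real} women are the pairs
$(c,d)\in[k]\times[k^2]$, numbered $y_1,\dots,y_{N'}$ by decreasing $c$ and
then decreasing $d$. Add a woman $x_i'$ for each $x_i$, a man $y_j'$ for each
$y_j$, one more man $f$, and one more woman $g$. There are $O(k^3)$ agents.

\paragraph{The lists.}
Man $x_i=(a,b)$ ranks $x_1',\dots,x_{i-1}'$, then the real women, then
$x_{i+1}',\dots,x_N',g$. He orders the real women by decreasing $ac+d$. Among
equal values, he puts odd $c$ before even $c$ and otherwise sorts by $c$. He
inserts $x_i'$ among the real women so that exactly those with $ac+d>b$, or
with $ac+d=b$ and $c$ odd, come before her.

Woman $y_j=(c,d)$ ranks $y_1',\dots,y_{j-1}'$, then the real men, then
$y_{j+1}',\dots,y_{N'}',f$. She orders the real men by increasing $ac-b$, and
equal values by $a$. She inserts $y_j'$ so that exactly the real men with
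$ac+d<b$, or with $ac+d=b$ and $c$ even, come before him. The other lists are
\begin{align*}
\text{every }y_j'\text{ and }f\colon&\quad
 x_1'\succ\dots\succ x_N'\succ y_1\succ\dots\succ y_{N'}\succ g,\\
\text{every }x_i'\text{ and }g\colon&\quad
 x_1\succ\dots\succ x_N\succ f\succ y_1'\succ\dots\succ y_{N'}'.
\end{align*}

Introduce a variable for each triple $(a,c,d)$ with $a\in[k]$, even $c\in[k]$,
and $d\in[k^2-k]$. If it is $1$, then all men with first coordinate $a$
exchange the women $(c,d)$ and $(c-1,d+a)$ in their lists. These two women have
the same value $ac+d$. For fixed $a$, the exchanged pairs are disjoint, so each
query depends on at most two of the $\Omega(k^4)$ variables.

\paragraph{Single-crossingness.}
Order the men as $x_1,\dots,x_N,y_1',\dots,y_{N'}',f$. The difference between
the values of two real women is a nonzero affine function of $a$. If it
vanishes for some $a$, then all men with this $a$ order the two women alike.
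The men after $x_N$ order them as for $a\to\infty$. So this pair crosses at
most once. A pair consisting of $x_i'$ and a real woman crosses only next to
$x_i$, and no other pair crosses.

Order the women as $g,x_1',\dots,x_N',y_1,\dots,y_{N'}$. The same argument
applies, because the women before $y_1$ order the real men as for $c\to\infty$.
In addition, $f$ crosses each $y_j'$ once.

To obtain a \SR{} profile, let every man append the list of $g$ to his own, and
every woman that of $f$. The concatenation of the two orders is then a
single-crossing order. The stable matchings are the stable marriages, since the
sides have equal size and everybody ranks the opposite side first.

\paragraph{Correctness of the construction.}
Let $M$ consist of all pairs $\{x_i,x_i'\}$, all pairs $\{y_j,y_j'\}$, and
$\{f,g\}$. Suppose that all variables are $0$. The conditions under which a
real man and a real woman prefer each other to their partners are mutually
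exclusive. A pair $\{x_i,x_j'\}$ or $\{y_i,y_j'\}$ could only block if $i<j$
and $j<i$. No $x_i'$ prefers $f$ or any $y_j'$ to her partner, no real woman
prefers $f$, and no man prefers $g$. So $M$ is stable.

It is the only stable matching. Indeed, $g$ is last in every man's list, so
Proposition~\ref{prop:rural}, applied without $g$, shows that she is always
matched with $f$. Then no $x_i'$ is matched with any $y_j'$, as she would block
with $f$. Thus the $x_i'$ are matched with the real men, and the $y_j'$ with
the real women. Within each of these two groups, everybody ranks the other side
by index, which forces $M$.

If only the variable $(a,c,d)$ is $1$, then man $(a,ac+d)$ and woman $(c,d)$
block $M$. So both tasks distinguish the all-zero assignment from the
assignments with a single $1$. This takes $\Omega(k^4)=\Omega(n^{4/3})$
randomized queries.
\end{proof}

\section{Conclusion}\label{sec:conclude}\label{sec:conclusion}

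For complete strict preferences, narcissism together with single-peakedness or
single-crossingness allows \SR{} to be solved in time linear in the number of
agents. Without narcissism, both domains require polynomially more queries. For
single-peaked preferences, the obstacle lies in the search itself, since
verification remains nearly linear.

Three questions remain. First, what is the true exponent for single-peaked
preferences? We have not optimized our constants, and the randomized $\delta$
given by our proof is smaller than $5^{-127}$. We do not know whether
$O(n^{2-\varepsilon})$ queries suffice for some $\varepsilon>0$.

Second, our two lower bounds use different instances. Does a superlinear bound
hold for profiles that are both single-peaked and single-crossing?

Third, is finding harder than verifying for single-crossing preferences as
well?

\end{document}
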